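# CORRECTED PERFORMANCE PREDICTION FOR THE kNN PLUG-IN ESTIMATOR OF MUTUAL INFORMATION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sricharan, Raich and Hero stated a bias expansion, a variance expansion and a central limit theorem for a kNN plug-in estimator of mutual information, which estimates densities from $M$ samples and averages over $N$ others. We give a short, self-contained proof of all three results, with the corrections they need. We assume that $k\to\infty$ and $k/M\to0$, and that the density is continuous and positive on a flat torus or on a compact set satisfying an interior cone condition. The bias result also needs bounded continuous second derivatives. The central limit theorem needs a nonzero limiting variance and $N=O(M)$. The main step is a martingale inequality that removes the need to study two kNN distances jointly.

The variance formula holds as published. The bias formula needs a corrected constant and a boundary term, which is negligible on the torus but not on a cube. Examples show that neither the condition on the support nor the restriction on $N$ can simply be deleted.

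***Index Terms***— mutual information, plug-in estimators, kNN density estimators, variance drop inequality, central limit theorem

## 1. INTRODUCTION

Mutual information (MI) is a standard criterion for aligning images, and in practice it is computed from samples. Sricharan, Raich and Hero [1] proposed a data-split $k$ nearest neighbor (kNN) estimator of MI and stated its bias, variance and limit law. They deferred the proofs to a technical report.

The difficult part is the variance. Density estimates at nearby points share samples, and one must show that this dependence contributes only $o(1/M)$. The detailed treatment in [2] covers general functionals and a boundary-corrected estimator. It uses Taylor expansions of the functional, moment expansions of the density estimates and a limit theorem for exchangeable variables. It takes $N$ proportional to $M$ and requires more derivatives as $d$ grows.

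Berrett, Samworth and Yuan [3] find the variance of the related estimator without data splitting. They analyze the joint law of two kNN distances through a normal approximation to a multinomial distribution, with $k$ growing faster than the fifth power of the logarithm of the sample size. Two-sample functionals are treated in [4]. These two papers allow unbounded supports, which we do not consider. The Efron–Stein arguments of [5] give upper bounds on the variance.

Our proof studies one kNN ball at a time. Up to a constant, the logarithm of its volume is nearly linear in a sample count. A martingale inequality shows that averaging over the center multiplies the variance of the error by $O(k/M)$. The average of the linear part is a sample mean of a nearly constant function. These two facts give $o(1/M)$, and normality then follows from the classical central limit theorem (CLT).

Several ingredients are borrowed. The inequality is a spatial version of the variance drop lemma [6, 7], and is related to the revealment bound in [8]. The covering argument is Stone's [9] (see [10, Lemma 11.1]). The linearization is a mean square form of Bahadur's representation [11]. The bias calculation uses the same change of variable as [3], and the boundary effect is known from [2, 12]. What is new is the way these are combined to obtain the variance.

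Section 2 recalls the estimator. Section 3 states the theorems and compares them with [1], and Section 4 proves them. Section 5 gives two counterexamples, and Section 6 concludes. Random quantities are set in bold. The constants $c,C>0$ do not depend on $k,M,N$ or on the point under consideration, and $a\asymp b$ means $c\le a/b\le C$.

## 2. kNN PLUG-IN ESTIMATORS

Let $\mathbf Z=(\mathbf X,\mathbf Y)$ have density $f=f_{XY}$ with respect to Lebesgue measure $\mu$ in dimension $d\ge2$. Let $\mathbf Z_1,\dots,\mathbf Z_{N+M}$ be independent copies of $\mathbf Z$. We call the last $M$ of them the *reference sample*.

Let $g$ be any one of $f_{XY},f_X,f_Y$. The *kNN ball* at $x$ is the smallest closed ball centered at $x$ that contains $k$ reference points, projected to the space of $g$. Write $\mathbf R(x)$ for its radius and $\mathbf V(x)$ for its volume. For $2\le k\le M$, the density estimate [13] is

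$$\hat{\mathbf g}(x)=\frac{k-1}{M\,\mathbf V(x)}.$$

Put

$$\iota=\log\frac{f_{XY}}{f_Xf_Y},\qquad \hat{\boldsymbol\iota}=\log\frac{\hat{\mathbf f}_{XY}}{\hat{\mathbf f}_X\hat{\mathbf f}_Y}.$$

The MI and the estimator of [1] are

$$I=\mathbb E\,\iota(\mathbf Z),\qquad \hat{\mathbf I}=\frac1N\sum_{i=1}^N\hat{\boldsymbol\iota}(\mathbf Z_i).$$

## 3. PROPERTIES OF kNN PLUG-IN ESTIMATORS

Write $p=k/M$. All limits are taken as $k\to\infty$ and $p\to0$.

A density that is bounded away from zero has a support $S$ of finite volume, which [1] leaves unspecified. We assume that $f$ is continuous and positive on $S$, and that one of the following holds.

- $S$ is the flat torus $\mathbb R^d/\mathbb Z^d$ with its usual metric.
- $S\subset\mathbb R^d$ is compact and satisfies the *interior cone condition*: every point of $S$ is the apex of a solid circular cone of fixed height and aperture contained in $S$.

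The second case includes all convex bodies and all closures of bounded Lipschitz domains. The marginal densities need not be bounded away from zero.

### 3.1. Mean square error

Let $\bar{\mathbf g}(x)$ be the mean value of $g$ over the kNN ball at $x$. Let $\mathbf e_{XY},\mathbf e_X,\mathbf e_Y$ be the three smoothing errors $\log(\bar{\mathbf g}/g)$, evaluated at $\mathbf Z,\mathbf X,\mathbf Y$ respectively. Let $\mathcal B$ be the event that the joint kNN ball at $\mathbf Z$ is not contained in $S$. Define the boundary term

$$\beta=\mathbb E[\mathbf e_{XY};\mathcal B]-\mathbb E\,\mathbf e_X-\mathbb E\,\mathbf e_Y .$$

**Theorem 3.1.** *Suppose also that $f$ has bounded continuous second derivatives in the interior of $S$. Then*

$$\mathrm{Bias}(\hat{\mathbf I})=c_{b1}\,p^{2/d}+\frac{1}{2k}+\beta+o\Big(p^{2/d}+\frac1k\Big),$$

*where*

$$c_{b1}=\frac{c_d}{2}\,\mathbb E\big[f^{-(d+2)/d}(\mathbf Z)\,\Delta f(\mathbf Z)\big],\qquad c_d=\frac{\Gamma^{2/d}((d+2)/2)}{\pi(d+2)}.$$

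*On the torus, $\beta=o(p^{2/d})$. On the cube $[0,1]^d$, $-\beta\asymp p^{1/d}$.*

**Theorem 3.2.** *Let $c_v=\mathrm{Var}\,\iota(\mathbf Z)$. With no restriction on $N$,*

$$\mathrm{Var}(\hat{\mathbf I})=\frac{c_v}{N}+o\Big(\frac1M+\frac1N\Big).$$

### 3.2. Central limit theorem

**Theorem 3.3.** *If $c_v>0$, $N\to\infty$ and $N=O(M)$, then $\sqrt{N/c_v}\,(\hat{\mathbf I}-\mathbb E\hat{\mathbf I})$ converges in distribution to a standard normal variable.*

### 3.3. Discussion

The statements in [1] are not true as printed. Ours differ from them in four ways.

1. **The bias constant.** The constant printed in [1] is $-2$ times our $c_{b1}$. On the torus, integration by parts gives $c_{b1}=(c_d/d)\int f^{-1-2/d}|\nabla f|^2\,d\mu$. The two constants therefore disagree for every nonconstant density. Ours matches the entropy expansion in [3].

2. **The boundary.** The formula in [1] has no term $\beta$. For the recommended choice $k\asymp M^{2/(2+d)}$, Theorem 3.1 shows that $\beta$ dominates both printed terms for every admissible density on a cube. We evaluate $\beta$ only for the torus and the cube.

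3. **The support.** Theorem 3.2 is false for general compact supports (Section 5.1).

4. **The sample sizes.** Theorem 3.3 is false if $N$ may grow arbitrarily fast (Section 5.2). Our condition covers both the proportional split of [2] and the split $N\asymp M^{(6+d)/(2(2+d))}$ recommended in [1].

## 4. PROOFS

Fix one of the three densities $g$, with law $P$ and dimension $n$. It is bounded. Let $\mathbf W_1,\dots,\mathbf W_M$ be the corresponding reference points, and let $\mathbf W\sim P$ be independent of them. For $x$ in the support of $P$, put

$$F_x(r)=P(B(x,r)),\qquad A_x(t)=\{z:F_x(|z-x|)\le t\}.$$

Since $F_x$ is continuous, the variables $\mathbf u_j=F_x(|\mathbf W_j-x|)$ are independent and uniform on $[0,1]$. In particular, $P(A_x(t))=t$ for $t\le1$.

The mass $\mathbf U=\mathbf U_x$ of the kNN ball is the $k$th smallest $\mathbf u_j$. It has the Beta$(k,M-k+1)$ law, whatever $x$ is. With $\psi$ the digamma function, the standard beta moments are

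$$\mathbb E\log\mathbf U=\psi(k)-\psi(M+1),\qquad \mathrm{Var}\log\mathbf U=\sum_{j=k}^M\frac1{j^{2}}\le\frac1{k-1},\qquad \mathbb E\,\mathbf U^2\le2p^2. \tag{1}$$

Hence $\log(\mathbf U/p)\to0$ in $L^2$. Chernoff's bound for the lower tail of a binomial gives

$$\Pr(\mathbf U>t)\le e^{-Mt/8}\qquad(t\ge2p). \tag{2}$$

Let $\ell_x(t)$ be the logarithm of the volume of the smallest ball centered at $x$ with mass $t$. Then $\log\mathbf V(x)=\ell_x(\mathbf U_x)$ almost surely.

The density $g$ is continuous and positive at $P$-almost every point. Indeed, by the cone condition $\partial S$ has no Lebesgue density points, so it is null. For a marginal, almost every slice of $\partial S$ is then null, and bounded convergence applies.

### 4.1. Three lemmas

**Lemma 4.1** (Stone). *There is a constant $\gamma\ge1$ such that $P\{x:z\in A_x(t)\}\le\gamma t$ for all $z$ and $t$.*

*Proof.* Cover the space by $\gamma$ cones with apex $z$, in each of which any two directions make an angle of at most $60^\circ$. Suppose that $x$ lies in a cone $D$ and $z\in A_x(t)$. Then $D\cap B(z,|x-z|)$ is contained in $B(x,|x-z|)$, so it has mass at most $t$. These nested sets cover all such $x$ in $D$.

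For the torus, use the unit cube centered at $z$. Distances to $z$ are then Euclidean, and other distances are at most Euclidean. ∎

Let $\mathbf L_x$ be a measurable function of $x$ and the reference sample, with $\int\mathbb E\,\mathbf L_x^2\,dP(x)<\infty$. Call it *$t$-local* if $\mathbf L_x$ does not change when a reference point moves between two positions outside $A_x(t)$.

**Lemma 4.2** (variance drop). *If $\mathbf L_x$ is $t$-local, then*

$$\mathrm{Var}\int\mathbf L_x\,dP(x)\le2\gamma t\int\mathrm{Var}(\mathbf L_x)\,dP(x).$$

*Proof.* For $t>1/2$ this follows from Jensen's inequality. Let $t\le 1/2$, and reveal the reference points one at a time.

Given $\mathbf W_1,\dots,\mathbf W_{j-1}$, the conditional mean of $\mathbf L_x$ when $\mathbf W_j=z$ is constant for $z\notin A_x(t)$. Subtract this constant and call the result $h_x(z)$. The $j$th martingale increment of $\mathbf L_x$ is $h_x(\mathbf W_j)-\int h_x\,dP$.

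Since $h_x$ vanishes outside a set of mass $t$, Cauchy–Schwarz gives $(\int h_x\,dP)^2\le\frac12\int h_x^2\,dP$. Thus $\int h_x^2\,dP\le2\,\mathrm{Var}_P(h_x)$.

By Lemma 4.1 and Cauchy–Schwarz again, the $j$th increment of $\int\mathbf L_x\,dP(x)$ has conditional variance at most

$$\int\Big(\int h_x(z)\,dP(x)\Big)^2dP(z)\le\gamma t\iint h_x(z)^2\,dP(x)\,dP(z)\le2\gamma t\int\mathrm{Var}_P(h_x)\,dP(x).$$

Take expectations and sum over $j$. ∎

The third lemma says that the mass and the volume of a small ball are nearly proportional. Let $\epsilon_x(t)$ be the Lipschitz constant of $\ell_x(s)-\log s$, as a function of $\log s$, on $0<s\le t$.

**Lemma 4.3.** *There is $t_0>0$ such that $\epsilon_x(t_0)\le C$ for all $x$. For $P$-almost every $x$, $\epsilon_x(t)\to0$ as $t\to0$.*

*Proof.* For small $r$, the derivative of $\log F_x(r)$ with respect to the log volume of $B(x,r)$ is, almost everywhere,

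$$\lambda_x(r)=\frac{rF_x'(r)}{nF_x(r)}=\frac{\text{mean of $g$ over the sphere}}{\text{mean of $g$ over the ball}}.$$

This tends to $1$ as $r\to0$ wherever $g$ is continuous and positive. The inverse function has derivative $1/\lambda_x$. It therefore suffices to prove $\lambda_x(r)\ge c$ for $r\le r_0$, and to take $t_0=\min_xF_x(r_0)>0$.

Let $\Pi$ be the projection onto the space of $g$. The cone condition gives finitely many vectors $v_1,\dots,v_J$ with $|\Pi v_j|=1$, and a small $r_0>0$, with the following property. For each $z\in S$, some segment $z+[0,4r_0]v_j$ lies in $S$. On the torus this is trivial.

For $0<\delta\le r\le r_0$, put

$$D=\{z\in S:|\Pi z-x|\le r\},\qquad D'=\{z\in S:r<|\Pi z-x|\le r+\delta\}.$$

Starting from $z\in D$, follow its segment for time $4r$. The projection moves at unit speed and ends at distance at least $3r$ from $x$. The path therefore spends time at least $\delta$ in $D'$. Integrating over $z$ gives $\delta\mu(D)\le4Jr\,\mu(D')$.

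Since $f$ is bounded above and below on $S$, we obtain $F_x(r+\delta)-F_x(r)\ge c\,\delta F_x(r)/r$, as required. ∎

### 4.2. The contribution of the reference sample

**Proposition 4.4.** $\mathrm{Var}\int\log\mathbf V(x)\,dP(x)=o(1/M)$.

*Proof.* Let $\mathbf K=\mathbf K_x$ count the reference points in $A_x(p)$, and write $\wedge$ for the minimum. Decompose

$$\log\mathbf V(x)=\mathbf L_x-\frac{\mathbf K_x}{k}+\sum_{m\ge1}\mathbf T_{x,m},$$

where

$$\mathbf L_x=\ell_x(\mathbf U\wedge2p)+\frac{\mathbf K_x}{k},\qquad \mathbf T_{x,m}=\ell_x(\mathbf U\wedge2^{m+1}p)-\ell_x(\mathbf U\wedge2^mp).$$

Since $\mathbf U\wedge t$ is the $k$th smallest of the $\mathbf u_j\wedge t$, the family $\mathbf L_x$ is $2p$-local and $\mathbf T_{x,m}$ is $2^{m+1}p$-local. We show that the integral of each of the three terms has variance $o(1/M)$.

**The local term.** The indicator $1\{\mathbf U\le t\}$ depends on $\mathbf u_j$ only when exactly $k-1$ of the other uniforms are at most $t$. In that case it equals $1\{\mathbf u_j\le t\}$. Hence

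$$\mathrm{Cov}(1\{\mathbf U\le t\},\mathbf K)=M\binom{M-1}{k-1}t^{k-1}(1-t)^{M-k}\,(t\wedge p-tp).$$

The factor in front of $(t\wedge p-tp)$ is the density of $\mathbf U$. Put

$$\boldsymbol\Lambda=\log(\mathbf U\wedge2p)=\log2p-\int_0^{2p}1\{\mathbf U\le t\}\,\frac{dt}t .$$

By bounded convergence,

$$\mathrm{Cov}(\boldsymbol\Lambda,\mathbf K)=-\mathbb E\Big[\Big(1\wedge\frac p{\mathbf U}\Big)-p\,;\ \mathbf U\le2p\Big]\to-1 .$$

Lipschitz maps multiply the variance by at most the square of their constant. By (1) and $\mathrm{Var}\,\mathbf K=k(1-p)$,

$$k\,\mathrm{Var}\Big(\boldsymbol\Lambda+\frac{\mathbf K}k\Big)\le\frac k{k-1}+2\,\mathrm{Cov}(\boldsymbol\Lambda,\mathbf K)+1-p\ \longrightarrow\ 1-2+1=0.$$

The difference $\mathbf L_x-(\boldsymbol\Lambda+\mathbf K/k)$ is an $\epsilon_x(2p)$-Lipschitz function of $\log\mathbf U$. Its variance is at most $\epsilon_x(2p)^2/(k-1)$. Lemma 4.3 and bounded convergence now give $\int\mathrm{Var}(\mathbf L_x)\,dP=o(1/k)$. By Lemma 4.2,

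$$\mathrm{Var}\int\mathbf L_x\,dP=o(p/k)=o(1/M).$$

**The linear term.** We have

$$\int\frac{\mathbf K_x}k\,dP(x)=\frac1M\sum_{j=1}^Mw(\mathbf W_j),\qquad w(z)=\frac{P\{x:z\in A_x(p)\}}p .$$

Here $0\le w\le\gamma$ by Lemma 4.1, and $\int w\,dP=1$ by Fubini.

Let $g$ be continuous and positive at $z$, and let $\eta>0$. For small $p$, every $x$ in the ball about $z$ of volume $p/((1+\eta)g(z))$ satisfies $F_x(|z-x|)\le p$. This ball has mass at least $p(1-\eta)/(1+\eta)$. Thus $\liminf w(z)\ge1$, and

$$\mathrm{Var}_P(w)\le\gamma\int|w-1|\,dP=2\gamma\int(1-w)^+\,dP\to0 .$$

The sample mean therefore has variance $o(1/M)$.

**The tail.** We have $0\le\ell_x(t')-\ell_x(t)\le C$ whenever $t\le t'\le 2t\wedge1$. For $t'\le t_0$ this follows from Lemma 4.3. Otherwise both volumes lie between $t_0/(2\sup g)$ and a constant.

Hence $0\le\mathbf T_{x,m}\le C\,1\{\mathbf U>2^mp\}$. By Lemma 4.2, (2) and the triangle inequality, the standard deviation of $\sum_m\int\mathbf T_{x,m}\,dP$ is at most

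$$\frac C{\sqrt M}\sum_{m\ge1}(2^mk)^{1/2}e^{-2^mk/16}=o(M^{-1/2}).\qquad∎$$

### 4.3. Proof of Theorems 3.2 and 3.3

We first show that $\log(\hat{\mathbf g}/g)(\mathbf W)\to0$ in $L^2$. Since $\bar{\mathbf g}=\mathbf U/\mathbf V$,

$$\log\frac{\hat{\mathbf g}}g=\log\frac{k-1}{M\mathbf U}+\log\frac{\bar{\mathbf g}}g. \tag{3}$$

The first term tends to $0$ in $L^2$ by (1). The second tends to $0$ in probability, because $\mathbf R\to0$ in probability and $g$ is continuous at $P$-almost every point. It remains to bound the higher moments of the second term.

Both $g$ and $\bar{\mathbf g}$ are bounded above. All the balls involved lie in a fixed bounded set $S'$, so $e^{\ell_x(t)}\le\mu(A_x(t)\cap S')$. Lemma 4.1 and Fubini give $\int e^{\ell_x(t)}dP(x)\le\gamma t\mu(S')$. Since the law of $\mathbf U_x$ does not depend on $x$,

$$\mathbb E\frac1{\bar{\mathbf g}(\mathbf W)}\le\gamma\mu(S'),\qquad \mathbb E\frac1{g(\mathbf W)}\le\mu(S'). \tag{4}$$

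Every moment of $\log(\bar{\mathbf g}/g)(\mathbf W)$ is therefore bounded, and the claim follows. In particular, $c_v<\infty$ and $\mathbb E(\hat{\boldsymbol\iota}-\iota)^2(\mathbf Z)\to0$.

Now put

$$\mathbf I_0=\frac1N\sum_{i=1}^N\iota(\mathbf Z_i),\qquad \mathbf G=\int\hat{\boldsymbol\iota}\,f\,d\mu .$$

Up to a constant, $\mathbf G$ is a signed sum of the three integrals in Proposition 4.4. So $\mathrm{Var}\,\mathbf G=o(1/M)$. Conditioning on the reference sample gives

$$\mathrm{Var}(\hat{\mathbf I}-\mathbf I_0)\le\frac1N\,\mathbb E(\hat{\boldsymbol\iota}-\iota)^2(\mathbf Z)+\mathrm{Var}\,\mathbf G=o\Big(\frac1N+\frac1M\Big). \tag{5}$$

Since $\mathrm{Var}\,\mathbf I_0=c_v/N$, Theorem 3.2 follows from (5) and Cauchy–Schwarz.

If $N=O(M)$, then (5) shows that $\sqrt N(\hat{\mathbf I}-\mathbb E\hat{\mathbf I})-\sqrt N(\mathbf I_0-I)\to0$ in $L^2$. Theorem 3.3 follows from the classical CLT for $\mathbf I_0$. ∎

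### 4.4. Proof of Theorem 3.1

By (1) and $\psi(k)=\log(k-1)+1/(2k)+O(k^{-2})$, the first term of (3) has mean $-1/(2k)+o(1/k)$ for each of the three densities. Hence

$$\mathrm{Bias}(\hat{\mathbf I})=\frac1{2k}+\mathbb E[\mathbf e_{XY};\mathcal B^c]+\beta+o(1/k).$$

On $\mathcal B^c$, the linear term of the Taylor expansion of $f$ averages to zero over the ball. Since $f$ is bounded below,

$$|\mathbf e_{XY}|\le C\mathbf R^2\le C\mathbf U^{2/d}. \tag{6}$$

On the torus, (6) is trivial when $\mathbf R\ge1/2$.

At an interior point, the mean of $f$ over a ball of radius $r$ is $f+r^2\Delta f/(2(d+2))+o(r^2)$. Also $\Pr(\mathcal B)\to0$, and $\omega_d\mathbf R^df(\mathbf Z)/p\to1$ in probability, where $\omega_d$ is the volume of the unit ball. Since $\omega_d^{-2/d}=(d+2)c_d$,

$$p^{-2/d}\,\mathbf e_{XY}1_{\mathcal B^c}\to\frac{c_d}2f^{-(d+2)/d}(\mathbf Z)\,\Delta f(\mathbf Z)\quad\text{in probability}.$$

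By (6) and (1), the left side is bounded in $L^2$. The means therefore converge, which proves the expansion.

**The torus.** The event $\mathcal B$ is empty, and the marginals are positive and twice continuously differentiable. The bound (6) applies to them with $n\le d-1$ in place of $d$. Thus $\beta=O(p^{2/(d-1)})=o(p^{2/d})$.

**The cube.** Each of the three densities is Lipschitz and bounded below on its cube. Let $\mathbf q$ be the fraction of the kNN ball at $\mathbf W$ that lies in that cube. Then

$$\mathbf q\ge c,\qquad \mathbf R\asymp\mathbf U^{1/n},\qquad \log(\bar{\mathbf g}/g)=\log\mathbf q+O(\mathbf R).$$

The distance $\boldsymbol\delta$ from $\mathbf W$ to the boundary is independent of $\mathbf U$, and $\Pr(\boldsymbol\delta<s)\asymp s$ for bounded $s>0$. We have $\mathbf q=1$ unless $\boldsymbol\delta<\mathbf R$, and $\mathbf q\le1-c$ when $\boldsymbol\delta<\mathbf R/2$. Consequently

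$$-\mathbb E\log\mathbf q\asymp p^{1/n},\qquad \mathbb E\,\mathbf R=O(p^{1/n}),\qquad \mathbb E[\mathbf R;\boldsymbol\delta<\mathbf R]=O(p^{2/n}).$$

So $-\mathbb E[\mathbf e_{XY};\mathcal B]\asymp p^{1/d}$, while the two marginal terms are $O(p^{1/(d-1)})$. ∎

## 5. COUNTEREXAMPLES

These examples, both with $d=2$, justify items 3 and 4 of Section 3.3. The proofs above do not use them.

### 5.1. The support cannot be arbitrary

Let $f$ be uniform on the closure of $\bigcup_{m\ge2}Q_m$, where $Q_m=[2^{-m},2^{-m}+4^{-m}]^2$. The bounds (4) still hold, since they did not use the cone condition.

Fix a large $m$ and let $p$ be the mass of $Q_m$, which is rational. Let $M\to\infty$ with $k=pM$, so that $\mathbf U_x\to p$ in probability.

In each of the three spaces, $\ell_x$ is continuous at $p$ unless $F_x$ has a flat stretch at height $p$. The corresponding ball would contain only whole squares, or whole projections of squares, including the one that contains $x$. The masses of the squares are proportional to distinct powers of $1/16$, so this happens only for $x$ in $Q_m$ or its projection. Thus $\hat{\boldsymbol\iota}$ has a deterministic limit outside $Q_m$.

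For $z\in Q_m$, the limit of $\hat{\boldsymbol\iota}(z)$ is

$$\log\frac4{\pi p}+\log\frac{|ab|}{a^2+b^2}.$$

If $Q_m$ holds at least $k$ reference points, $(a,b)$ is the vector from $z$ to the farthest corner of $Q_m$. Otherwise it is the vector from $z$ to the nearest corner of $Q_{m+1}$. Each case has probability tending to $1/2$.

In the first case, the mean of the last logarithm over $Q_m$ is a constant below $-\log2$ that does not depend on $m$. In the second case, it tends to $-\log2$ as $m\to\infty$. By (3) and (4), we may pass to the limit under the integral. So for large fixed $m$, the variable $\mathbf G$ has a nondegenerate two-point limit law, and $\liminf_M\mathrm{Var}\,\mathbf G>0$.

Now let $m\to\infty$, with $N=M$ growing sufficiently fast. Then $k\to\infty$ and $p\to0$, but $M\,\mathrm{Var}\,\hat{\mathbf I}\ge M\,\mathrm{Var}\,\mathbf G\to\infty$. Since $c_v<\infty$, the conclusion of Theorem 3.2 fails.

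### 5.2. The ratio $N/M$ cannot be arbitrary

On the torus, let $\varphi_1,\varphi_2,\dots$ be the nonconstant elements of the real product Fourier basis, scaled so that $\|\varphi_j\|_{C^2}=4^{-j}$. Put $f=1+\sum_j\theta_j\varphi_j$, with the $\theta_j$ drawn independently and uniformly from $[0,1]$. Every such $f$ satisfies the hypotheses of Theorem 3.1. Almost surely it is not a product density, so $c_v>0$.

Fix $2\le k\le M$. For every $\theta$, the law of the reference sample is equivalent to Lebesgue measure. The function $\hat{\boldsymbol\iota}$ is almost surely continuous. Up to a constant, $\hat{\boldsymbol\iota}(0)$ equals one of the finitely many variables

$$\log\frac{|\mathbf X_i|\,|\mathbf Y_j|}{\mu(B(0,|\mathbf Z_l|))}.$$

None of these has an atom. To see this, vary $\mathbf X_i$ if $i\ne l$, vary $\mathbf Y_j$ if $j\ne l$, and otherwise vary the direction of $\mathbf Z_l$.

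Thus for almost every pair of reference samples, the difference $\hat{\boldsymbol\iota}-\hat{\boldsymbol\iota}'$ is a nonzero continuous function. Its integral against $f$ is then a nonzero affine function of $\theta$, which vanishes with probability zero. By Fubini, there is a $\theta$ with $c_v>0$ for which $\mathbf G$ has no atoms for any $k$ and $M$.

For this $f$ and fixed $k,M$, we have $\hat{\mathbf I}\to\mathbf G$ almost surely as $N\to\infty$, while $\mathbb E\hat{\mathbf I}=\mathbb E\mathbf G$. Hence $\sqrt N\,|\hat{\mathbf I}-\mathbb E\hat{\mathbf I}|\to\infty$ in probability. Taking $k=\lfloor\sqrt M\rfloor$ and letting $N$ grow sufficiently fast with $M$ contradicts the unrestricted CLT.

## 6. CONCLUSION

Under the assumptions of Section 3, the centered kNN plug-in estimator differs from a centered i.i.d. average by a term of variance $o(1/N+1/M)$. This one estimate yields the variance formula of [1] and, when $c_v>0$ and $N=O(M)$, its CLT. The proof uses only the law of one uniform order statistic, elementary geometry and a martingale inequality. For twice continuously differentiable densities on the torus, the bias has the published form with a corrected constant. On a cube, it contains a boundary term of order $(k/M)^{1/d}$.
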